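# An elementary proof of the regularity theorem for constrained *M*-estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a suitably symmetric distribution, the scale of a constrained *M*-functional minimizes a function of one variable. Kent and Tyler (2001) proved that, for the exponentially weighted $\rho$ function, the critical points of this function follow the simplest possible pattern when the squared Mahalanobis distance is positive stable or is a convolution power, of order at least one, of a distribution in Bondesson's class. Their proof rests on the theory of generalized gamma convolutions. We prove the full theorem without that theory, by comparing the means of two densities that cross once.

*AMS subject classifications.* Primary 62F35; secondary 60E07, 60E15.

*Key words and phrases.* Bondesson class, Laplace transform, *M*-estimates, monotone likelihood ratio, unimodality.

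## 1. Introduction and summary

The constrained *M*-estimates of Kent and Tyler (1996) are estimates of multivariate location and scatter whose efficiency can be tuned without changing their breakdown point. Their asymptotic theory requires the corresponding population functional to be unique. The main theorem of Kent and Tyler (2001) deals with uniqueness of its scale, and the aim of this paper is to prove that theorem from first principles.

Let $\rho(s)$, $s\ge0$, be continuous and nondecreasing, with $\rho(0)=0$ and $\rho(\infty)=1$. Fix $c>0$ and $0<\varepsilon<1$. For a random vector $\mathbf X$ in $\mathbb R^p$, put $D=(\mathbf X-\boldsymbol\mu)^T\Sigma^{-1}(\mathbf X-\boldsymbol\mu)$. The constrained *M*-functional minimizes

$$
cE\{\rho(D)\}+\tfrac12\log\det\Sigma\qquad\text{subject to}\qquad E\{\rho(D)\}\le\varepsilon .
\tag{1.1}
$$

Suppose that $\rho$ is strictly increasing and that $\mathbf X$ has a radially nonincreasing elliptical density with parameters $\boldsymbol\mu_0$ and $\Sigma_0$. Then every solution has the form $(\boldsymbol\mu_0,\Sigma_0/\kappa)$ with $\kappa>0$; see Tatsuoka and Tyler (2000), who also treat a wider class of symmetric distributions. Let $S_0$ be the value of $D$ at $(\boldsymbol\mu_0,\Sigma_0)$. The remaining problem is to minimize

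$$
l(\kappa)=cE\{\rho(\kappa S_0)\}-\frac p2\log\kappa ,
\tag{1.2}
$$

and the constraint becomes an upper bound on $\kappa$. Kent and Tyler (2001) introduced the following notion.

**DEFINITION 1.1.** A random variable $S_0>0$, or its distribution, is *regular* with respect to $\rho$ if, for some threshold $c_0>0$, the critical points of $l$ are as follows:

(a) none when $c<c_0$;

(b) a single point of inflection when $c=c_0$;

(c) exactly two, a local minimum and a local maximum, when $c>c_0$.

Under regularity the optimal $\kappa$ is unique, unless the local minimum ties with the value of $l$ on the boundary of the constraint.

For $\rho(s)=1-e^{-s}$, Kent and Tyler (2001) established regularity for the positive stable laws and for convolution powers, of order at least one, of the laws in Bondesson's class $\mathscr B$. Theirs is the only earlier proof known to us. It shows that a certain logarithmic derivative is monotone, and it draws on three results in Bondesson (1992):

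1. Every member of $\mathscr B$ is a generalized gamma convolution, so that its Laplace transform is represented by a Thorin measure.
2. The class $\mathscr B$ is closed under weighting by $se^{-as}$.
3. The total mass of the Thorin measure is the order of the density at the origin.

The first is a deep theorem and carries the weight of the argument. A further passage to the limit is needed when the mean is infinite.

The proof in Section 2 starts from the same logarithmic derivative but uses none of these results. After the change of variable $x=\kappa s$, its nonconstant terms are multiples of the means of explicit densities, and the densities for two values of $\kappa$ cross once. Only calculus, dominated convergence and the analyticity of Laplace transforms are required, and infinite means need no separate treatment.

That a monotone likelihood ratio orders means is classical; see Lehmann (1955) and Karlin (1968). The property of $\mathscr B$ behind the single crossing is also known, as hyperbolic monotonicity [Bondesson (1992), pages 101–102] or multiplicative strong unimodality [Cuculescu and Theodorescu (1998)]. Each takes a line to verify, and both are verified below. Our contribution is the observation that they suffice for the theorem.

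Section 2 ends with comments on the hypotheses, and Section 3 applies the crossing argument to other $\rho$ functions. The main proof depends on neither.

## 2. The main regularity theorem

Throughout this section $\rho(s)=1-e^{-s}$. Differentiation of (1.2) gives

$$
\kappa\, l'(\kappa)=c\,\psi(\kappa)-\frac p2,\qquad\text{where}\quad
\psi(\kappa)=E\{\kappa S_0e^{-\kappa S_0}\}=-\kappa\frac{d}{d\kappa}E\{e^{-\kappa S_0}\}.
\tag{2.1}
$$

The function $\psi$ is positive, and it is analytic on $(0,\infty)$ because Laplace transforms are. By dominated convergence it tends to $0$ as $\kappa\to0$ and as $\kappa\to\infty$. As in Kent and Tyler (2001), regularity reduces to the unimodality of $\psi$. It is enough to show that

$$
\psi'\ \text{has at most one zero in }(0,\infty).
\tag{2.2}
$$

Indeed, $\psi$ then increases strictly from $0$ to a maximum at some $\kappa_*$, and decreases strictly back to $0$. Put $c_0=p/\{2\psi(\kappa_*)\}$. For $c<c_0$ we have $l'<0$ everywhere. For $c=c_0$ we have $l'<0$ except that $l'(\kappa_*)=0$, so $\kappa_*$ is a stationary point of inflection. For $c>c_0$ the derivative $l'$ has exactly two zeros and the sign pattern $-,+,-$, which gives a local minimum followed by a local maximum.

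**THEOREM 2.1** [Kent and Tyler (2001)]. *Let $\rho(s)=1-e^{-s}$. Then $S_0$ is regular in each of the following cases:*

(a) *its distribution belongs to the Bondesson power class $\mathscr B^*$;*

(b) *it is stable, with Laplace transform $\exp(-d\kappa^a)$, where $0<a\le1$ and $d>0$.*

Only the definition of the class in (a) is needed. The class $\mathscr B$ comprises the distributions on $(0,\infty)$ with a density

$$
f(s)=Cs^{\beta-1}\prod_{i=1}^n(1+d_is)^{-\gamma_i},\qquad n\ge1,\quad \beta,\,d_i,\,\gamma_i>0,
\tag{2.3}
$$

together with their nondegenerate weak limits. A distribution belongs to $\mathscr B^*$ if its Laplace transform is $\theta(\kappa)^\lambda$, where $\lambda\ge1$ is real and $\theta(\kappa)=E\{e^{-\kappa S}\}$ for some $S$ with distribution in $\mathscr B$. (All these powers exist because the members of $\mathscr B$ are infinitely divisible, but the proof does not use this fact.)

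**PROOF OF THEOREM 2.1.** (a) With $S$, $\theta$ and $\lambda$ as above, $\psi=-\lambda\kappa\,\theta^{\lambda-1}\theta'$. Logarithmic differentiation gives

$$
\frac{\kappa\psi'(\kappa)}{\psi(\kappa)}=1-(\lambda-1)\,m_0(\kappa)-m_1(\kappa),
\qquad\text{where}\quad
m_j(\kappa)=\frac{\kappa E\{S^{j+1}e^{-\kappa S}\}}{E\{S^{j}e^{-\kappa S}\}} .
\tag{2.4}
$$

We claim that $m_j(\kappa)\le m_j(\tau)$ for $0<\kappa<\tau$ and $j=0,1$. The expectations in (2.4) are those of bounded continuous functions of $S$, and they are positive. Hence the inequality passes to weak limits, and we may assume that $S$ has the density (2.3).

The substitution $x=\kappa s$ shows that $m_j(\kappa)$ is the mean of the probability density

$$
g_\kappa(x)\ \propto\ x^je^{-x}f(x/\kappa),\qquad x>0 .
$$

The ratio

$$
\frac{g_\tau(x)}{g_\kappa(x)}\ \propto\ \frac{f(x/\tau)}{f(x/\kappa)}\ \propto\ \prod_{i=1}^n\left(\frac{\kappa+d_ix}{\tau+d_ix}\right)^{\gamma_i}
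\tag{2.5}
$$

is continuous and increasing in $x$, since each factor is. Both densities integrate to $1$, so the ratio equals $1$ at some $x_0$. Thus $g_\tau(x)-g_\kappa(x)$ has the sign of $x-x_0$, and

$$
m_j(\tau)-m_j(\kappa)=\int_0^\infty (x-x_0)\{g_\tau(x)-g_\kappa(x)\}\,dx\ \ge\ 0 .
\tag{2.6}
$$

This proves the claim.

Since $\lambda\ge1$, it follows from (2.4) that $\kappa\psi'/\psi$ is nonincreasing. If $\psi'$ had two zeros, it would therefore vanish between them, and by analyticity $\psi$ would be constant on $(0,\infty)$. This is impossible for a positive function that tends to $0$. Hence (2.2) holds.

(b) As in the original proof, $\psi(\kappa)=ad\kappa^a\exp(-d\kappa^a)$. So $\kappa\psi'/\psi=a(1-d\kappa^a)$, which has exactly one zero, and again (2.2) holds. $\square$

**COMMENTS.** 1. *Relation to earlier arguments.* The sum $(\lambda-1)m_0+m_1$ is the function called $b(\kappa)$ by Kent and Tyler (2001), who read off its monotonicity from the Thorin measures of $\theta$ and $-\theta'$. The monotonicity of $m_0$ and $m_1$ says that $\theta(e^t)$ and $-\theta'(e^t)$ are log-concave in $t$. For the densities (2.3), this also follows from the preservation of log-concavity under convolution and integration [Ibragimov (1956), Prékopa (1973)]. Inequality (2.6) makes both bodies of theory unnecessary.

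2. *Sums of independent copies.* The form (2.3) was used only to make $f(x/\tau)/f(x/\kappa)$ continuous and nondecreasing in $x$. This holds for every positive density on $(0,\infty)$ such that $\log f(e^t)$ is concave, because a concave function has nonincreasing increments. Taking $\lambda=p$, we see that a sum of $p$ independent variables with a common density of this kind is regular, with no assumption of infinite divisibility. An example is $S_0=\mathbf X^T\mathbf X$, where the components of $\mathbf X$ are independent with density proportional to $\exp(-|x|^r)$, for any $r>0$. Here $f(s)\propto s^{-1/2}\exp(-s^{r/2})$.

3. *The bound $\lambda\ge1$ cannot be lowered.* Fix $0<\lambda<1$ and let $f(s)\propto s^{\beta-1}e^{-s-\delta/s}$, with $\beta,\delta>0$. This generalized inverse Gaussian density lies in $\mathscr B$ [Bondesson (1992)], so its convolution power of order $\lambda$ exists. Write $h=\kappa\psi'/\psi$ for that power, so that $h$ is given by (2.4), and put $I_a=\int_0^\infty x^{a-1}e^{-x-t/x}\,dx$ for $t>0$. As $\delta\to0$ with $\beta$, $\kappa$ and $t$ fixed, dominated convergence gives

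$$
h(\kappa)\to\frac{1-\lambda\beta\kappa}{1+\kappa},\qquad
h(t/\delta)\to H(\beta,t)=1+(1-\lambda)\frac{I_{\beta+1}}{I_\beta}-\frac{I_{\beta+2}}{I_{\beta+1}} .
$$

Integration by parts gives $I_2=I_1+tI_0$, so $H(0,t)=(1-\lambda)I_1/I_0-tI_0/I_1$. This is positive for small $t$, since $I_1\to1$ and $I_0=O(\log(1/t))$ as $t\to0$. Fix such a $t$, and by continuity fix $\beta>0$ with $H(\beta,t)>0$. For small $\delta$, the derivative $\psi'$ is then negative at $2/(\lambda\beta)$ and positive at the larger point $t/\delta$. Since $\psi$ tends to $0$ at both ends, it takes some value at least four times. By (2.1), the convolution power is not regular.

## 3. Other $\rho$ functions

Kent and Tyler (2001) report regularity for the biweight $\rho$ function only when $S_0$ is chi-squared. If the condition of Comment 2 is imposed, in strict form, on the density of $S_0$ itself, then the exponential form of $\rho$ is no longer needed. Let $\rho$ be as in Section 1 and differentiable on $(0,\infty)$, put $w(s)=s\rho'(s)$, and assume the following.

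1. The function $w$ is continuously differentiable and tends to $0$ at $0$ and at $\infty$, and $sw'(s)$ is bounded.
2. For some $x_0>0$, we have $w'\ge0$ on $(0,x_0)$ and $w'\le0$ on $(x_0,\infty)$.
3. The variable $S_0$ has a positive density $f$ on $(0,\infty)$, and $\log f(e^t)$ is strictly concave in $t$.

**PROPOSITION 3.1.** *If conditions* (1)–(3) *hold, then $S_0$ is regular with respect to $\rho$.*

**COMMENTS.** 1. The biweight $\rho(s)=1-(1-s)_+^3$ satisfies (1) and (2), since $w'(s)=3(1-s)_+(1-3s)$. Condition (3) holds for the gamma densities and for the densities (2.3). The proposition therefore covers the biweight at all multivariate normal and multivariate $t$ distributions.

2. In regression, the corresponding unimodality is condition A4 of Berrendero, Mendes and Tyler (2007), who state that it holds for the biweight with normal or Cauchy errors. The argument below is the simplest case of the variation diminishing property in Karlin (1968).

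**PROOF OF PROPOSITION 3.1.** We again have $\kappa l'=c\psi-p/2$, now with $\psi(\kappa)=E\{w(\kappa S_0)\}$. This function is positive, because $f>0$ and $w$ is nonnegative, continuous and not identically zero. By (1) and dominated convergence, $\psi$ tends to $0$ at both ends and is continuously differentiable, with

$$
\kappa^2\psi'(\kappa)=\int_0^\infty xw'(x)f(x/\kappa)\,dx .
$$

So it suffices to check (2.2). Suppose that $\psi'(\kappa)=0$ and let $\tau>\kappa$. By (3), the ratio $R(x)=f(x/\tau)/f(x/\kappa)$ is strictly increasing. Hence

$$
\tau^2\psi'(\tau)=\int_0^\infty xw'(x)\{R(x)-R(x_0)\}f(x/\kappa)\,dx<0 ,
$$

since the integrand is nonpositive by (2), and negative on the nonempty open set where $w'\ne0$. Thus $\psi'$ has at most one zero. $\square$
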